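# Which Exchange Rates Should an HTLC Swap Allow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cross-chain swap with hash time lock contracts (HTLCs), prices move while contracts are being confirmed, and either agent may walk away. Xu, Ackerer and Dubovitskaya found numerically that a swap succeeds more often when the second agent may lock any amount than when the amount is fixed. We ask which set of permitted amounts, or *menu*, maximizes the success rate.

We use their model, with a geometric Brownian price, no waiting and no collateral. We assume that the second agent can gain from locking, that his discount rate exceeds the price drift, and that the log price has standard deviation at most one over a confirmation on his chain. Then no interval of amounts is optimal. Every optimal menu contains all large amounts, while its small amounts form an exact geometric sequence.

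Now let the volatility vanish with the swap remaining profitable, or let all delays shrink proportionally. Every optimal menu is then eventually just a half-line and such a sequence, and we find its asymptotic failure rate. In both limits the earlier ranking is reversed. Free adjustment fails with polynomially small probability. The best fixed rate fails with exponentially small probability and is within an explicit constant factor of the optimum. Menus of lotteries cannot improve the exponent.

## I. Introduction

### A. Background

Alice holds Token$_a$ on Chain$_a$ and wants Token$_b$, which Bob holds on Chain$_b$. In an HTLC swap [2], she locks her tokens under the hash of a secret. After her contract is confirmed, Bob locks his tokens under the same hash. Alice claims them by publishing the secret, which lets Bob claim hers. Unclaimed tokens are refunded when the time locks expire.

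Each confirmation gives the price time to move. A rise in Token$_b$ may keep Bob from locking, and a fall may keep Alice from claiming. Xu, Ackerer and Dubovitskaya [1] model these decisions and compare two arrangements. In the first, Bob's amount is fixed in advance. In the second, he chooses it freely after seeing the current price. At their default parameters the second succeeds more often, and the benefit of adjustment is one of their two main conclusions.

These arrangements are the extremes of a large family. The agents could agree on a minimum amount, a slippage band, a grid of quotes, or any other menu. None of these needs a price oracle. A wider menu lets Bob follow the market, but it also lets him offer Alice less and so brings her closer to refusing. We study the best balance between the two effects.

### B. Contributions

All results hold in the model of [1], under the assumptions of Section III-A.

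1. **Shape of an optimal menu (Theorem 1).** An optimal menu exists, and under it Bob never withdraws. It contains every sufficiently large amount. Its sufficiently small amounts are spaced by a constant factor $R$, the ratio of the highest to the lowest price at which Bob continues in the fixed-rate game. Neither arrangement of [1] is optimal, and neither is any minimum amount or band.

2. **Exact form (Theorem 2).** Suppose that the volatility is low enough, that all delays are scaled down enough, or that Chain$_a$ is fast enough, with Bob still able to gain in the limit. Then every optimal menu is a *ladder*
$$[X_0,\infty)\ \cup\ \{X_0/R,\ X_0/R^2,\ \dots\}.\tag{1}$$

3. **Sharp failure rates (Theorem 3).** Let $s$ be the standard deviation of the log price over one confirmation on Chain$_b$. In the first two limits, free adjustment fails with probability of order $s/\sqrt{\ln(1/s)}$. The best fixed rate and the optimal menu fail with probability $e^{-\Theta(1/s^2)}$. We give all three rates up to a factor $1+o(1)$.

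4. **A limit on richer rules (Theorem 4).** In the same two limits, letting Bob choose among lotteries, or among ways of funding several lots, cannot improve the exponent of the best fixed rate.

## II. Related work

Herlihy [2] analyzes the safety of atomic swaps. Han et al. [3] identify the initiator's right to abort as a free option and propose a premium for it. Xue and Herlihy [4] and Singh et al. [5] design deposits that compensate an abandoned party, and Dubovitskaya et al. [6] study collateral for packetized payments. Mazumdar [7] adds delays and malicious types to the game of [1], evaluates its success rate numerically, and proposes a protocol with penalties. Gerhart et al. [8] construct swaps with random delivery. These works take the terms of the exchange as agreed in advance. Our closest predecessor is the uncertain-rate extension of [1], and we know of no earlier optimization over the set of permitted amounts.

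Choosing a menu for another agent is the delegation problem of Holmström [9]. Melumad and Shibano [10] and Alonso and Matouschek [11] study how gaps in a menu affect the agent's choice, and we borrow the method of perturbing such gaps.

The nearest model in that literature is due to Kartik et al. [12]. Their agent may refuse the whole menu, and they give conditions under which an interval is optimal. We use two of their observations: adding an action that the designer prefers is harmless, and the value of a gap depends on the slope of the type density. Optimal menus with gaps are known in other settings [13]. Recently, M. Xu [14] compared price floors with finite menus when a pricing agent's information improves. In our game, both Bob's utility and the objective are generated by Alice's later option to abort. This produces an infinite geometric sequence of isolated amounts, which we have not seen in those works.

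## III. A game-theoretic analysis

### A. Basic setup

Alice ($\mathcal A$) and Bob ($\mathcal B$) agree on an amount $P_*$ of Token$_a$ and on a **menu** $D$, a nonempty relatively closed subset of $(0,\infty)$. Confirmation takes time $\tau_a$ on Chain$_a$ and $\tau_b$ on Chain$_b$. A published secret becomes visible after time $\varepsilon_b$. We use the timeline of [1], which has no waiting.

- At $t_1$, Alice locks $P_*$ Token$_a$ or stops.
- At $t_2=t_1+\tau_a$, Bob locks an amount $X\in D$ of Token$_b$ or stops.
- At $t_3=t_2+\tau_b$, Alice publishes the secret or stops.
- At $t_4=t_3+\varepsilon_b$, Bob can claim if the secret is public.

On success, Alice is paid at $t_3+\tau_b$ and Bob at $t_4+\tau_a$. On failure, locked tokens return to Bob at $t_3+2\tau_b$ and to Alice at $t_4+2\tau_a$. The two games of [1] are $D=\{1\}$ and the **free menu** $D=(0,\infty)$.

The first two assumptions below are those of [1]. The third is ours, and it holds at the default parameters of [1].

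1. The price of Token$_b$ in Token$_a$ satisfies $d\ln P_t=(\mu-\sigma^2/2)\,dt+\sigma\,dW_t$, where $W$ is a standard Brownian motion.
2. Agent $i$ values tokens worth $V$, received after a delay $T$, at $\mathbb E[(1+\alpha^iS)Ve^{-r^iT}]$. Here $S$ indicates success, $\alpha^i>0$ is the success premium and $r^i>0$ is the discount rate. Tokens that are never locked count at their current value. There are no fees, and all parameters are common knowledge.
3. We have $r^{\mathcal B}>\mu$ and $\sigma\sqrt{\tau_b}\le1$. The swap is **viable**, meaning that Bob strictly prefers locking some positive amount to stopping.

As in [1], the **success rate** $SR$ is the probability of completion once Alice has locked. The **failure rate** is $F=1-SR$. A menu is **optimal** if it maximizes $SR$. Whether Alice wants to lock is treated in Proposition 1.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $\Psi=1-\Phi$. We also set
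$$s=\sigma\sqrt{\tau_b},\qquad \lambda=\sqrt{\tau_a/\tau_b},\qquad \nu=\sqrt{1+\lambda^2},\qquad \rho=e^{-3(r^{\mathcal B}-\mu)\tau_b}\in(0,1).$$
The two price shocks are
$$Y=\frac{W_{t_2}-W_{t_1}}{\sqrt{\tau_b}}\sim N(0,\lambda^2),\qquad Z=\frac{W_{t_3}-W_{t_2}}{\sqrt{\tau_b}}\sim N(0,1).$$
They are independent, and $f$ denotes the density of $Y$.

### B. Backward induction

#### 1) $t_4$

Bob claims whenever the secret is public.

#### 2) $t_3$

Continuing gives Alice $(1+\alpha^{\mathcal A})XP_{t_3}e^{(\mu-r^{\mathcal A})\tau_b}$, and stopping gives her $P_*e^{-r^{\mathcal A}(\varepsilon_b+2\tau_a)}$. She therefore continues when
$$XP_{t_3}>K:=\frac{P_*\,e^{(r^{\mathcal A}-\mu)\tau_b-r^{\mathcal A}(\varepsilon_b+2\tau_a)}}{1+\alpha^{\mathcal A}}.$$
We encode an amount $X$ by
$$x=\frac1s\left[\ln\frac{XP_{t_1}}K+\Big(\mu-\frac{\sigma^2}2\Big)(\tau_a+\tau_b)\right].\tag{2}$$
Then $XP_{t_3}=Ke^{s(x+Y+Z)}$. We call $z=x+Y$ the **margin**. It is known at $t_2$, and a lock with margin $z$ succeeds with probability $\Phi(z)$.

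#### 3) $t_2$

Bob's utility from locking $X$, in excess of keeping it, is
$$(1+\alpha^{\mathcal B})P_*e^{-r^{\mathcal B}(\tau_b+\varepsilon_b+\tau_a)}\Phi(z)+\rho XP_{t_2}\Psi(z+s)-XP_{t_2}.$$
The middle term is his discounted refund, computed from $\mathbb E[e^{sZ-s^2/2};Z\le-z]=\Psi(z+s)$. Dividing by $Ke^{-(\mu-\sigma^2/2)\tau_b}$ gives
$$u(z)=G\Phi(z)-c(z),\qquad c(z)=e^{sz}\big(1-\rho+\rho\Phi(z+s)\big),\tag{3}$$
where
$$G=(1+\alpha^{\mathcal B})\frac{P_*}K\,e^{(\mu-\sigma^2/2)\tau_b-r^{\mathcal B}(\tau_b+\varepsilon_b+\tau_a)}.$$
The constant $G$ does not depend on $P_*$. Viability says that $\sup u>0$.

Put $\tilde\rho=\rho e^{-s^2/2}$, $H=G-\tilde\rho$ and $h=c/\varphi$. The identity $e^{sz}\varphi(z+s)=e^{-s^2/2}\varphi(z)$ gives
$$c'=sc+\tilde\rho\varphi,\qquad u'=H\varphi-sc=\varphi\,(H-sh).\tag{4}$$

**Lemma 1.** *There are $\underline z<z_*<\overline z$ such that $u>0$ on $(\underline z,\overline z)$ and $u<0$ outside $[\underline z,\overline z]$. Moreover, $u'>0$ on $[\underline z,z_*)$ and $u'<0$ on $(z_*,\infty)$. On $[\underline z,\overline z]$, the slope $u'$ is a strictly concave function of $q=\Phi(z)$.*

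*Proof.* We have
$$e^{s^2/2}h(z)=\frac{1-\rho}{\varphi(z+s)}+\rho\int_0^\infty e^{(z+s)v-v^2/2}\,dv.$$
So $h$ is strictly convex and tends to infinity at both ends. By (4), $u'$ is positive exactly on a bounded open interval and negative outside its closure. This interval is nonempty because $u(-\infty)=0<\sup u$. Let $z_*$ be its right end. Since $u(+\infty)=-\infty$, the first two claims follow. Also $H=sh(z_*)>0$.

By (4),
$$\frac{du'}{dq}=\frac{u''}\varphi=-Hz-s^2h-s\tilde\rho,\qquad h'=(z+s)h+\tilde\rho.$$
It remains to show that $H+s^2h'>0$ on $[\underline z,\overline z]$. This is clear if $z+s\ge0$. If $z+s<0$, then $u\ge0$ gives $h\le G\Phi/\varphi<G/|z|$. As $|z+s|<|z|$, we get $h'>-G+\tilde\rho=-H$, and $s\le1$ completes the proof. ∎

For a fixed amount, $P_{t_2}$ is proportional to $e^{sz}$. Bob thus continues on a price range $(\underline{P_{t_2}},\overline{P_{t_2}})$, as observed in [1]. We define
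$$m=\overline z-z_*,\qquad L=\overline z-\underline z,\qquad R=e^{sL}=\overline{P_{t_2}}\big/\underline{P_{t_2}}.$$

Under the free menu, Bob selects the margin $z_*$ at every price. Hence
$$F_{\rm free}=\Psi(z_*).\tag{5}$$
His amount is then inversely proportional to $P_{t_2}$. This differs from the hump-shaped curve reported numerically in [1]. The objective stated there, which we use here, depends on $X$ and $P_{t_2}$ only through their product.

For a general menu, we label each amount by its **target** $\theta=z_*-x$, the shock at which it is Bob's ideal amount. Larger targets are smaller amounts. A menu becomes a closed set $\Theta\subseteq\mathbb R$, and choosing $\theta$ at shock $y$ gives the margin $z_*+y-\theta$. A ladder (1) becomes $(-\infty,\theta]\cup\{\theta+L,\theta+2L,\dots\}$.

If $y\in\Theta$, Bob chooses $\theta=y$. Otherwise $y$ lies in a **gap**, a component of $\mathbb R\setminus\Theta$. By Lemma 1, he then chooses an endpoint of that gap or stops.

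Consider a gap $(\theta,\theta')$ of length $\Delta\le L$. There is a unique pair $z_-<z_*<z_+$ in $[\underline z,\overline z]$ with
$$u(z_-)=u(z_+),\qquad z_+-z_-=\Delta.$$
Bob chooses $\theta$ up to the **switch point** $\hat y=\theta+z_+-z_*$, and $\theta'$ after it. At $\hat y$ the success probability drops from $q_+=\Phi(z_+)$ to $q_-=\Phi(z_-)$. Implicit differentiation, one-sided at $\Delta=L$, gives
$$\frac{\partial\hat y}{\partial\theta'}=w,\qquad \frac{\partial\hat y}{\partial\theta}=1-w,\qquad w=\frac{u'(z_-)}{u'(z_-)-u'(z_+)}\in(0,1).\tag{6}$$
In a longer gap, Bob uses $\theta$ up to $\theta+m$, uses $\theta'$ from $\theta'-(L-m)$ onward, and stops in between.

Ties occur at countably many shocks and do not affect $SR$. We resolve them in favor of locking, and then of the larger amount. The chosen target is nondecreasing in $y$. Let $z(y)$ be the chosen margin, and let $q(y)=\Phi(z(y))$, with $q(y)=0$ when Bob stops. Then
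$$SR=\int q(y)f(y)\,dy.$$

#### 4) $t_1$

Let $T_0=3\tau_a+\tau_b+\varepsilon_b$ and $g(z)=\mathbb E\,(e^{s(z+Z)}-1)^+$, with $g=0$ when Bob stops. By the comparison at $t_3$, locking gives Alice $P_*e^{-r^{\mathcal A}T_0}\big(1+\mathbb E\,g(z(Y))\big)$. She initiates when this exceeds $P_*$, that is, when
$$\mathbb E\,g(z(Y))>e^{r^{\mathcal A}T_0}-1.\tag{7}$$

### C. Optimal menus

Intuitively, a gap keeps Bob at a generous amount before the switch point and pushes him to a meager one after it. It can pay off only if shocks before the switch point are more likely than shocks after it. The next three lemmas determine where gaps occur and how long they are.

**Lemma 2.** *An optimal menu exists. Every gap of an optimal menu has length at most $L$.*

*Proof.* Take menus $\Theta_n$ whose success rates tend to the supremum. A subsequence converges in the Kuratowski sense to a closed set $\Theta$. This means that each point of $\Theta$ is a limit of points $\theta_n\in\Theta_n$, and that each cluster point of such a sequence lies in $\Theta$.

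The function $u$ is continuous, and Bob only uses targets within distance $L$ of $y$. So $q_n(y)\to q(y)$ whenever his best response to $\Theta$ is unique. By bounded convergence, $\Theta$ attains the supremum. It is nonempty because the supremum is positive.

Now let $\Theta$ be any optimal menu. Suppose that $\theta\in\Theta$ and that $(\theta,\theta+L]$ contains no target. Add the target $\theta+L$. Bob does not use it for $y<\theta+m$. For $y>\theta+m$ he previously stopped or used a target above $\theta+L$, so a change of choice raises $q$. Just above $\theta+m$ he previously stopped and now locks. Thus $SR$ rises, a contradiction.

Finally, suppose that $\Theta$ has a least element $\theta$. Adding $(-\infty,\theta)$ raises $q$ to $\Phi(z_*)$ on that half-line and changes nothing elsewhere. This is again a contradiction. ∎

**Lemma 3.** *Every gap of an optimal menu has $\hat y>0$. If its length is less than $L$, then*
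$$\frac{\hat y}{\lambda^2}\le\frac{\varphi(z_-)}{w(q_+-q_-)}-z_-.\tag{8}$$

*Proof.* Let the gap be $(\theta,\theta')$, and put $\bar q=wq_++(1-w)q_-$. By (6), $wu'(z_+)+(1-w)u'(z_-)=0$. The strict concavity in Lemma 1 gives $u'(\Phi^{-1}(\bar q))>0$, and hence $\bar q<\Phi(z_*)$.

Add $[\theta,\theta+\delta]$ to the menu. By (6), the right derivative of $SR$ at $\delta=0$ is
$$(1-w)(q_+-q_-)f(\hat y)-\int_\theta^{\hat y}\varphi(z_*+y-\theta)f(y)\,dy.$$
If $\hat y\le0$, the integral is at most $(q_+-\Phi(z_*))f(\hat y)$. The derivative is then at least $(\Phi(z_*)-\bar q)f(\hat y)>0$. So $\hat y>0$.

If the gap is shorter than $L$, move all targets in $[\theta',\infty)$ to the right by a small $\delta$. The switch point moves by $w\delta+o(\delta)$. The success probability is unchanged below $\hat y$. It has average $\bar q+o(1)$ on $(\hat y,\hat y+\delta)$, and it equals $q(y-\delta)$ above $\hat y+\delta$. Optimality gives
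$$0\ge\bar qf(\hat y)+\int_{\hat y}^\infty q(y)f'(y)\,dy.$$
For $y>\hat y$ we have $f'(y)<0$ and $q(y)\le\Phi(z_-+y-\hat y)$. Substituting this bound and integrating by parts gives
$$w(q_+-q_-)\le\int_0^\infty\varphi(z_-+v)\frac{f(\hat y+v)}{f(\hat y)}\,dv\le\varphi(z_-)\int_0^\infty e^{-v(z_-+\hat y/\lambda^2)}\,dv.$$
This is (8) when $z_-+\hat y/\lambda^2>0$. Otherwise (8) is immediate. ∎

For $0<\ell<m/3$, let $J(\ell)$ be the maximum of the right side of (8) over lengths $\Delta\le L$ with $z_+\ge z_*+\ell$. It is finite by compactness. Let $\kappa$ be the minimum of $\varphi$ on $[\underline z,z_*+3\ell]$. We call a pair $(\ell,\eta)$ with $\eta>0$ **admissible** if
$$\eta\ge J(\ell),\qquad \kappa\,\ell\,e^{\eta(m-3\ell)}>1+\frac1{\ell\eta}.\tag{9}$$
For each $\ell$, every sufficiently large $\eta$ is admissible.

**Lemma 4.** *Let $(\ell,\eta)$ be admissible. In an optimal menu, every target $\theta\ge\lambda^2\eta$ is followed by a gap of length exactly $L$.*

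*Proof.* Let $\theta+d$, with $d\ge0$, be the target chosen at $y=\theta+2\ell$. Delete all targets in $(\theta,\theta+L)$ and add $\theta+L$.

Nothing changes for $y\le\theta$. On $(\theta,\theta+m)$ Bob now chooses $\theta$, so $q$ does not fall. On $(\theta+2\ell,\theta+3\ell)$ the margin rises by at least $d$, and both the old and the new margin lie in $[\underline z,z_*+3\ell]$. The gain in $SR$ is therefore at least
$$\kappa\,d\,\ell\,f(\theta+3\ell)\ \ge\ \kappa\,\ell\,e^{\eta(m-3\ell)}\,d\,f(\theta+m).$$
Losses can occur only for $y>\theta+m$. We bound them in two cases.

*Case $d\ge\ell$.* The loss is at most
$$\mathbb P(Y>\theta+m)\le\frac{f(\theta+m)}\eta\le\frac{d\,f(\theta+m)}{\ell\eta}.$$

*Case $d<\ell$.* In the original menu, $\theta+d$ is chosen at a shock that exceeds it by more than $\ell$. It is thus the left end of a gap with $z_+>z_*+\ell$ and $\hat y>\lambda^2\eta$. By (8) and (9), this gap has length $L$.

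So for $y>\theta+d+m$, Bob previously used a target of at least $\theta+d+L$. That target remains available, and a change to the only new target, $\theta+L$, cannot lower the margin. Losses are confined to $(\theta+m,\theta+m+d)$ and total at most $d\,f(\theta+m)$.

If $d>0$, then (9) makes the gain exceed the loss in both cases. Hence $d=0$, and the second case shows that the gap after $\theta$ has length $L$. ∎

**Theorem 1.** *Under Assumptions 1–3, an optimal menu exists, and every optimal menu has the following properties.*

1. *Bob locks with probability one.*
2. *The menu contains all sufficiently large amounts.*
3. *For some $X_1$, its amounts up to $X_1$ are exactly $X_1,\ X_1/R,\ X_1/R^2,\dots$*

*In particular, no single amount and no interval is optimal. Moreover, an optimal menu is a ladder if, for some admissible $(\ell,\eta)$, it has a gap $(\theta,\theta')$ with*
$$\theta\le-\ell,\qquad \hat y>\lambda^2\eta.\tag{10}$$

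*Proof.* Existence and part 1 follow from Lemma 2. By Lemma 3, every gap has left end at least $\hat y-m>-m$, which gives part 2. By Lemma 2 there is a target above $\lambda^2\eta$, and repeated use of Lemma 4 gives part 3.

Now assume (10). A gap to the left of $\theta$ would have a negative switch point, so $(-\infty,\theta]\subseteq\Theta$. Since $z_+-z_*=\hat y-\theta>\ell$, inequalities (8) and (9) force $\theta'=\theta+L$. Lemma 4 applies to $\theta'$ and to all later targets. ∎

### D. Success rate

We consider three limits. In each, the parameters not mentioned stay fixed.

- **Calm market:** $\sigma\to0$, where $G_0:=\lim G$ is assumed to exceed 1.
- **Fast chains:** $\tau_a$, $\tau_b$ and $\varepsilon_b$ are multiplied by a common factor tending to 0. Here $G\to G_0=(1+\alpha^{\mathcal A})(1+\alpha^{\mathcal B})>1$.
- **Fast Chain$_a$:** $\tau_a\to0$, where the swap is assumed viable at $\tau_a=0$.

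We call the first two the **small-noise limits**. In both, $s\to0$, $\lambda$ is constant, $\rho\to\rho_0\in(0,1]$, and $\ln\frac1{1-\rho}=O(\ln\frac1s)$. For fast chains, $\rho_0=1$. Define
$$\zeta=\frac{\ln G}{s(\lambda+\nu)}=\frac{\ln G}{\sigma(\sqrt{\tau_a}+\sqrt{\tau_a+\tau_b})},\qquad \omega=\frac\lambda{\lambda+\nu},\qquad \gamma=\frac{G_0-1}{G_0-\rho_0}.$$

**Lemma 5.** *In the small-noise limits the swap is eventually viable, and:*

1. $\Psi(\underline z)\to\gamma$ *and* $|\underline z|=O(\sqrt{\ln(1/s)})$;
2. $c(z_*)\to1$, $\ \varphi(z_*)\sim s/(G_0-\rho_0)$ *and* $z_*\sim\sqrt{2\ln(1/s)}$;
3. $\overline z=(\lambda+\nu)\zeta+o(s)$.

*Proof.* For fixed $z$, $u(z)\to(G_0-\rho_0)\Phi(z)-(1-\rho_0)$. This limit is strictly increasing and is positive for large $z$. That proves viability and, by Lemma 1, $\Phi(\underline z)\to1-\gamma$. In particular $\underline z$ is bounded above. If $\underline z<0$, then
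$$Ge^{-\underline z^2/2}\ge G\Phi(\underline z)=c(\underline z)\ge(1-\rho)e^{s\underline z},$$
which gives the bound on $|\underline z|$.

For fixed $z$, $u'(z)\to(G_0-\rho_0)\varphi(z)>0$. So $z_*\to\infty$. We have $H\varphi(z_*)=sc(z_*)\ge s/2$, whence $z_*=O(\sqrt{\ln(1/s)})$. Thus $c(z_*)\to1$, and part 2 follows.

Finally, $\overline z\to\infty$, and $u(\overline z)=0$ gives $e^{s\overline z}=G\,(1+O(\Psi(\overline z)))$. Hence $\overline z$ has order $1/s$ and the error term is exponentially small. This proves part 3. ∎

We index a single amount, or a ladder with floor $X_0$, by the value $x$ that (2) assigns to that amount or floor. The first switch point of such a ladder is $\overline z-x$. Let $F_{\rm fix}$ be the least failure rate of a single amount. Since $x$ depends on $X$ and $P_*$ only through their ratio, this corresponds to optimizing $P_*$ in [1].

**Lemma 6.** *In the small-noise limits,*
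$$F_{\rm fix}\sim\frac{\Psi(\zeta)}{\omega^\omega(1-\omega)^{1-\omega}}.$$
*Among ladders with $\overline z-x\ge\lambda\zeta/2$, the least failure rate is asymptotic to $\gamma^\omega F_{\rm fix}$. In both problems every minimizer has $x=\nu\zeta+O(s)$.*

*Proof.* Write $F=F_1(x)+F_2(x)$, according to whether $x+Y\le\overline z$ or $x+Y>\overline z$.

We have $F_1(x)=\mathbb E\,p(x+Y)$, where $p=0$ above $\overline z$. For a single amount, $p=1$ below $\underline z$ and $p=\Psi$ on $[\underline z,\overline z]$. For a ladder, $p(v)=\Psi(\max\{v,z_*\})$ when $v\le\overline z$. In both cases $p$ is nonincreasing, and so is $F_1$. Since $\mathbb E\,\Psi(x+Y)=\Psi(x/\nu)$,
$$|F_1(x)-\Psi(x/\nu)|\le\Psi\big((x-z_*)/\lambda\big)+\Psi(\overline z).\tag{11}$$

For a single amount, $F_2(x)=\Psi((\overline z-x)/\lambda)$. For a ladder, an overshoot $v=x+Y-\overline z\in(0,L)$ leads to the margin $\underline z+v$. Given that it is positive, the overshoot exceeds $\delta$ with probability at most $e^{-\delta\zeta/(2\lambda)}$. By Lemma 5, uniformly over the permitted $x$,
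$$F_2(x)=(k+o(1))\,\Psi\big((\overline z-x)/\lambda\big),\tag{12}$$
where $k=1$ for a single amount and $k=\gamma$ for a ladder.

Put $x=\nu\zeta+\xi/\zeta$. For bounded $\xi$, the right side of (11) is $o(\Psi(\zeta))$, because $\nu/\lambda>1$ and $\lambda+\nu>1$. We also have $\Psi(\zeta+v/\zeta)/\Psi(\zeta)\to e^{-v}$ locally uniformly in $v$. Hence, locally uniformly in $\xi$,
$$\frac{F_1}{\Psi(\zeta)}\to e^{-\xi/\nu},\qquad \frac{F_2}{\Psi(\zeta)}\to ke^{\xi/\lambda}.$$
Fix $N$. By the monotonicity of $F_1$ and by (12), all permitted $\xi$ with $|\xi|\ge N$ give $F/\Psi(\zeta)\ge\min\{e^{N/\nu},ke^{N/\lambda}\}-o(1)$. So minimizers have bounded $\xi$. The result follows from
$$\min_\xi\big(e^{-\xi/\nu}+ke^{\xi/\lambda}\big)=\frac{k^\omega}{\omega^\omega(1-\omega)^{1-\omega}}.\qquad∎$$

**Theorem 2.** *Sufficiently far along each of the three limits, every optimal menu is a ladder.*

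*Proof.* We verify (10), starting with the small-noise limits.

*Step 1: a bound on $J$.* Put $\beta=s\ell c(z_*)/G$. If $z_+\ge z_*+\ell$, then $c'\ge sc$ gives
$$G(q_+-q_-)=c(z_+)-c(z_-)\ge G\beta.$$
In particular $q_-\le1-\beta$. The ratio $\Phi/\varphi$ is increasing and $u(z_-)\ge0$. Hence $h(z_-)\le GM$, where
$$M=\frac{1-\beta}{\varphi(\Phi^{-1}(1-\beta))}\le\frac2\beta.$$
The last inequality uses $\min\{\Phi,\Psi\}\le2\varphi$. By (4), $|u'(z_+)|\le sc(z_+)\le sG$. By (4) and (6),
$$\frac{\varphi(z_-)}w=\varphi(z_-)+\frac{|u'(z_+)|}{H-sh(z_-)}.$$
Therefore, whenever $H>sGM$,
$$J(\ell)\le\frac1\beta\left(\varphi(0)+\frac{sG}{H-sGM}\right)-\underline z.\tag{13}$$

*Step 2: an admissible pair.* Take $\ell=s^{-1/2}$ and $\eta=\zeta/(2\lambda)$. By Lemma 5, $\beta$ has order $\sqrt s$, while $m$ and $\eta$ have order $1/s$. So (13) gives $J(\ell)=O(s^{-1/2})=o(\eta)$. Also $\kappa=e^{-O(1/s)}$, whereas $\eta(m-3\ell)$ has order $1/s^2$. Thus (9) eventually holds.

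*Step 3: the gap around zero.* Let $y_0$ be a target or a switch point of an optimal menu. On $(y_0,y_0+1)$ the chosen target is at least $y_0$, so the margin is at most $z_*+1$. Hence
$$F\ge\Psi(z_*+1)\,\mathbb P(y_0<Y<y_0+1).\tag{14}$$
If $|y_0|\le\lambda\zeta/2$, the right side is at least $e^{-(1+o(1))\zeta^2/8}$. But $F\le F_{\rm fix}=O(e^{-\zeta^2/2})$ by Lemma 6.

So eventually $[-\lambda\zeta/2,\lambda\zeta/2]$ contains no target and no switch point. It lies in a gap with $\theta<-\lambda\zeta/2<-\ell$. The switch point of this gap is positive by Lemma 3, so it exceeds $\lambda\zeta/2=\lambda^2\eta$. This is (10).

*Fast Chain$_a$.* Here $\lambda\to0$, $s$ and $\rho$ are fixed, and $G$ tends to a viable value. By the implicit function theorem, $\underline z$, $z_*$, $\overline z$ and the right side of (8) vary continuously with $G$. One pair $(\ell,\eta)$ is therefore admissible for all small $\tau_a$.

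The single target $-m+\sqrt\lambda$ has success rate $\Phi(\overline z)-o(1)$. No chosen margin exceeds $\overline z$, so under optimal menus $\overline z-z(Y)\to0$ in probability. Since $\mathbb P(\lambda<Y<2\lambda)$ is a positive constant, eventually some $y\in(\lambda,2\lambda)$ has $z(y)>z_*+m/2$. The target chosen there satisfies $\theta<2\lambda-m/2<-\ell$. It is the left end of a gap with $\hat y\ge y>\lambda>\lambda^2\eta$, which is again (10). ∎

Let $F_{\rm opt}$ be the failure rate of an optimal menu.

**Theorem 3.** *In the small-noise limits,*
$$F_{\rm free}\sim\frac{s}{(G_0-\rho_0)\sqrt{2\ln(1/s)}},\qquad F_{\rm fix}\sim\frac{\Psi(\zeta)}{\omega^\omega(1-\omega)^{1-\omega}},\qquad \frac{F_{\rm opt}}{F_{\rm fix}}\to\gamma^\omega.$$
*For fast chains the last limit equals 1. The floor of an optimal ladder and the best fixed amount are both*
$$\frac K{P_{t_1}}\,e^{-(\mu-\sigma^2/2)(\tau_a+\tau_b)}\,G^{1-\omega}\,\big(1+O(s^2)\big).\tag{15}$$

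*Proof.* The first claim follows from (5), Lemma 5 and $\Psi(z)\sim\varphi(z)/z$. By Theorem 2 and Step 3 of its proof, every optimal menu is eventually a ladder with $\overline z-x>\lambda\zeta/2$. Lemma 6 gives the other two rates. Substituting $x=\nu\zeta+O(s)$ into (2), with $s\nu\zeta=(1-\omega)\ln G$, gives (15). ∎

It remains to check that Alice wants to start the swap.

**Proposition 1.**

1. *Under Assumptions 1–3, if Alice initiates under the free menu, she initiates under every optimal menu.*
2. *In the calm-market limit, she eventually refuses the free menu. If $(1-\omega)\ln G_0>r^{\mathcal A}T_0$, she eventually initiates under every optimal menu and under the best fixed amount.*
3. *In the fast-chains limit, she eventually initiates under all three.*

*Proof.* As a function of $q=\Phi(z)$, $g$ has derivative $s\Phi(z+s)/\varphi(z+s)$. It is therefore increasing and convex in $q$. An optimal menu has $\mathbb E\,q(Y)\ge\Phi(z_*)$, so Jensen's inequality gives $\mathbb E\,g(z(Y))\ge g(z_*)$. This proves part 1.

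Under an optimal menu or the best fixed amount, $z(Y)=x+Y$ with probability tending to one, and $sx\to(1-\omega)\ln G_0$. Since $g(z(Y))\le g(\overline z)=O(1)$, we get $\mathbb E\,g(z(Y))\to G_0^{1-\omega}-1$. Under the free menu, $sz_*\le g(z_*)\to0$. The right side of (7) is a positive constant in a calm market and is $O(s^2)$ for fast chains. Parts 2 and 3 follow. ∎

### E. Default parameters

With time in hours, the defaults of [1] are $\alpha^i=0.3$, $r^i=0.01$, $\tau_a=3$, $\tau_b=4$, $\varepsilon_b=1$, $\mu=0.002$ and $\sigma=0.1$. They give $\underline z\approx-1.19$, $z_*\approx0.82$ and $\overline z\approx2.33$, so $R\approx2.02$. Table I varies only the volatility. Its entries are rounded evaluations, and no proof depends on them.

**Table I. Failure rates of the two arrangements of [1].**

| $\sigma$ per $\sqrt{\text{hour}}$ | Annualized | Free menu | Best fixed amount |
|---|---|---|---|
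| 0.10 | 936% | 0.21 | 0.28 |
| 0.05 | 468% | 0.081 | 0.026 |
| 0.02 | 187% | 0.025 | $2\times10^{-8}$ |
| 0.01 | 94% | 0.011 | $4\times10^{-29}$ |

The first row agrees with the ranking in [1]. Halving the volatility already reverses it. In the calm-market limit $\gamma^\omega\approx0.95$, so the optimal menu removes about 5% of the failures left by the best fixed amount. The condition in Proposition 1 holds, since $(1-\omega)\ln G_0\approx0.30$ and $r^{\mathcal A}T_0=0.14$.

Criterion (10) can also be checked at given parameters. At $\sigma=0.01$ we have
$$G\approx1.633,\quad H\approx0.725,\quad z_*\approx2.30,\quad c(z_*)\approx1.037,\quad m\approx22.2,\quad \underline z>-1.2.$$
Take $(\ell,\eta)=(4,11)$. Then $\beta>0.05$ and $M<9.3$, so (13) gives $J(4)<11$. Also $\kappa>e^{-104}$ and $\eta(m-3\ell)>112$, so the pair is admissible. For $|y_0|\le\lambda^2\eta=8.25$, the bound (14) exceeds $10^{-25}$, while $F_{\rm fix}<10^{-28}$. As in Step 3, every optimal menu at these parameters is a ladder.

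## IV. Model extension

We now let Bob choose among lotteries. The agents agree on any family of probability laws for $X\in[0,\infty)$ that includes the point mass at zero. At $t_2$, Bob commits to one of these laws, and the amount is drawn and locked at once. We assume that he has a measurable best response. We encode $X=0$ by $x=-\infty$, where $u=c=\varphi=0$ and $\Psi=1$.

This also covers split deposits. Suppose that Alice divides $P_*$ into lots with shares $\pi_j$ and separate secrets, that premiums are earned lot by lot, and that Bob chooses a vector of amounts $X_j$ from an agreed set. His excess utility is proportional to $\sum_j\pi_ju(x_j+Y)$, where $x_j$ encodes $X_j/\pi_j$. The expected share of the deposit that fails is the failure rate of the lottery with weights $\pi_j$.

**Theorem 4.** *In the small-noise limits, every such family, even one that varies with the parameters, has*
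$$F\ge e^{-(1+o(1))\zeta^2/2}.$$
*By Theorem 3, a single fixed amount attains this exponent.*

*Proof.* For a law $\Lambda$ of $x$, put
$$C_\Lambda(y)=e^{-sy}\,\mathbb E_\Lambda[G-u(x+y)],\qquad C(y)=\min_\Lambda C_\Lambda(y).$$
Bob's choice attains the minimum. Laws under which $X$ has infinite mean are never chosen, and we discard them. Since he may stop, $C(y)\le Ge^{-sy}$. By (3) and (4),
$$C_\Lambda'(y)=-e^{-sy}\,\mathbb E_\Lambda\big[H\varphi(x+y)+sG\,\Psi(x+y)\big].\tag{16}$$
These derivatives are locally bounded, uniformly in $\Lambda$. So $C$ is locally Lipschitz. Wherever it is differentiable, its derivative is (16) at the chosen law, because $C_\Lambda-C$ has a minimum there. This is the usual envelope argument [15].

Let $p(y)$ be the failure probability at shock $y$. The ratio $\varphi^2/\Psi$ is bounded. By Jensen's inequality, $|C'(y)|=O(\sqrt{p(y)})$ for almost every $y$ with $|y|=O(1/s)$.

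Suppose that $F\le e^{-(1+2\delta)^2\zeta^2/2}$ along a subsequence, for some $\delta>0$. Put $y_2=(1+\delta)\lambda\zeta$. Then
$$\int_{-y_2}^{y_2}p(y)\,dy\le\frac F{f(y_2)},$$
which is exponentially small in $\zeta^2$. By the Cauchy–Schwarz inequality, $\int_{-y_2}^{y_2}|C'|=o(1)$. Since $G=e^{s(\lambda+\nu)\zeta}$, we obtain, uniformly for $|y|\le y_2$,
$$C(y)\le Ge^{-sy_2}+o(1)=e^{s\nu\zeta}\big(G_0^{-\delta\omega}+o(1)\big).$$
Because $c\le G-u$, the law chosen at such a shock satisfies
$$\mathbb E_\Lambda\,c(x+y)\le e^{s(\nu\zeta+y)}\big(G_0^{-\delta\omega}+o(1)\big).$$

Now take $y\in[y_1,y_1+1]$, where $y_1=-\lambda^2\zeta/\nu>-y_2$. Here $\nu\zeta+y=\zeta/\nu+O(1)\to\infty$, so $c(\nu\zeta+y)\sim e^{s(\nu\zeta+y)}$. The function $c$ is increasing. By Markov's inequality, the chosen law gives $\{x\le\nu\zeta\}$ probability at least $1-G_0^{-\delta\omega}-o(1)$. It follows that
$$F\ge\big(1-G_0^{-\delta\omega}-o(1)\big)\,\Psi(\zeta/\nu+1)\,f(y_1)=e^{-(1+o(1))\zeta^2/2},$$
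where the last step uses $1+\lambda^2=\nu^2$. This contradicts the supposed bound. ∎

## V. Discussion

### A. Interpretation of findings

The free menu removes the first price shock from the outcome. It also lets Bob take away most of Alice's cushion against the second. In the small-noise limits he leaves her about $\sqrt{2\ln(1/s)}$ standard deviations, whereas the best fixed amount leaves her a number of order $1/s$. This accounts for the reversal in Table I. In a calm market, what he leaves her does not even cover the cost of locking her tokens.

The ladder treats the two directions of adjustment differently. Larger amounts raise Alice's willingness to claim, so all of them are permitted. A smaller amount becomes worthwhile to Bob exactly at the price where he would abandon the previous one. It rescues some lost swaps and never draws him away from a more generous amount on the ladder.

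Identity (16) shows why richer rules help so little. The function $C$ acts as Bob's effective payment in Token$_b$, and it can follow the price only at shocks where failure is appreciable. A rule that almost never fails must keep this payment almost constant over the likely range of prices.

### B. Limitations and future work

First, Theorem 1 leaves a bounded middle range of amounts undetermined. We have proved that the whole menu is a ladder only under criterion (10), which covers the three limits of Theorem 2. We have not verified that criterion at the default volatility $\sigma=0.1$.

Second, we assume that Bob either respects the menu or stops, just as [1] assumes for a fixed rate. A hash lock on Chain$_a$ cannot check this. If Alice would accept any amount that benefits her and count the result as a success, the agents are playing the free menu. Like the stated model of [1], we also place no cap on Bob's funds.

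Third, our lower bounds concern rules in which only Bob acts at $t_2$. A price oracle, or a binding right for Alice to name the amount at $t_2$, could hold the margin at $\overline z$. The failure rate would then be $\Psi(\overline z)$, whose exponent is larger by the factor $(\lambda+\nu)^2$, but Bob would have no surplus. Rules in which both agents take part in repricing deserve study.

Finally, the smallest entries of Table I depend on Gaussian tails and on the absence of waiting. They should not be read as forecasts. Price jumps, longer time locks and collateral are natural additions to the menu problem.

## VI. Conclusion

We treated the set of permitted exchange rates in an HTLC swap as a design choice. Under our assumptions in the model of [1], every optimal menu allows all large amounts and only geometrically spaced small ones. In sufficiently calm markets where the swap stays profitable, and on sufficiently fast chains, it is exactly a ladder. In those two limits, the best fixed rate is within a constant factor of the optimal menu, and free adjustment is exponentially worse than both.
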